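# Wide Seeds Meet Local Generators: Attacks over the Integers in Every Constant Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Modulo a prime $p$, a constant-size polynomial applied to random tuples of a seed is conjectured to give $\log p$ pseudorandom bits per output. We ask whether wide seeds help in the same way over the integers, where Barak, Hopkins, Jain, Kothari and Sahai broke random quadratic generators and proposed a cubic one.

We consider $n^{1+\varepsilon}$ outputs, each a constant-degree polynomial drawn from an arbitrary distribution and applied to $k$ uniformly random seed entries. Coefficients and seeds are polynomially bounded. For constant $k$, and seeds spread over a polynomially large range, we distinguish the outputs from perturbed outputs in polynomial time. This proves the conclusion of the hypothesis of Barak et al. for these maps, in every constant degree.

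For every $\gamma>0$, for $k$ up to a small multiple of $\log n$, and for seeds satisfying a weaker moment condition, we detect random perturbations of size $2^{O(k)}$ in time $2^{n^\gamma}$. Subexponentially secure generators of this form therefore need locality $\Omega(\log n)$ to hide polynomially large perturbations. This is tight under a Goldreich-type assumption. The cubic candidate of Barak et al. has larger locality and is not broken here.

## 1 Introduction

This paper studies how much noise a small integer polynomial can hide. A *perturbation-resilient generator* (ΔRG) is an expanding polynomial map $q$ over $\mathbb Z$ for which $q(x)$ is hard to tell from $q(x)+\delta$, where the entries of $\delta$ are smaller than a bound $B$. Ananth, Jain and Sahai [4] introduced these maps to build indistinguishability obfuscation from bilinear maps. Agrawal [1] and Lin and Matt [19] used related objects. Obfuscation has since been obtained from other assumptions [16], but we still know little about which integer maps have this property.

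Barak, Hopkins, Jain, Kothari and Sahai [9] broke random quadratic candidates. Their Hypothesis 1 says that every polynomially bounded quadratic map with $n^{1+\varepsilon}$ outputs can be distinguished from its perturbations. They also proposed a cubic candidate. Each of its outputs is a sum of $B^2\lambda$ clause polynomials, where $\lambda$ is the security parameter, evaluated on discrete Gaussians of standard deviation $n$.

That candidate spends two resources: many variables per output, and many bits per variable. We ask whether the second can replace the first.

> Can an integer polynomial in a few variables hide a large perturbation, if each variable is drawn from a wide range?

### 1.1 Local generators and known attacks

There are three reasons to expect that it can.

1. The analogous statement is believed modulo a prime. Arithmetic versions of Goldreich's generator [14] have constant locality and degree, and are conjectured to output pseudorandom field elements [5].
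2. The general attacks on degree $d$ or locality $k$ need about $n^{d/2}$ or $n^{k/2}$ outputs [2,8,10]. Sum-of-squares lower bounds support this barrier [18].
3. A ΔRG is allowed to leak. Averaging the $n^\varepsilon$ outputs that contain a variable gives relative precision about $n^{-\varepsilon/2}$. The perturbation can be smaller than the output by any polynomial factor.

Below that barrier, the attacks we know of need special structure. They handle Boolean predicates correlated with one or two inputs [11], predicates of low algebraic complexity [6], and single monomials, that is, noiseless rank-one tensors [15,23]. See [21] for the state of tensor completion at higher rank. We are not aware of an earlier attack on arbitrary local polynomials of degree three or more at stretch $n^{1+\varepsilon}$.

### 1.2 Our results

For random tuples and nondegenerate seeds, the answer is no. Each variable contributes only a constant number of hidden bits, however wide its range.

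Fix constants $d,C\ge1$ and $0<\varepsilon\le1$, and put $m=\lceil n^{1+\varepsilon}\rceil$. A *seed* consists of $k$ vectors $x_j\in\Omega_j^n$, where each $\Omega_j\subseteq[-n^C,n^C]$ is a public interval of integers. The vectors may coincide.

**Definition 1 (Random local map).** Let $\mathcal P$ be any distribution on $k$-variate polynomials of total degree at most $d$ with integer coefficients in $[-n^C,n^C]$. Draw $m$ independent pairs $(P,a)$, with $P\sim\mathcal P$ and, independently, $a$ uniform in $[n]^k$. Each pair defines one output $P(x_1[a_1],\dots,x_k[a_k])$ of the map $q$.

**Definition 2 (Regular and wide seeds).** A vector $u$ with entries in $\Omega$ is *$A$-regular* if every real univariate polynomial $p$ of degree at most $d$ satisfies
$$\max_\Omega|p|\le A\,\big(\mathbb E_i\,p(u[i])^2\big)^{1/2}.$$
A vector $u\in\Omega^n$ is *$\xi$-wide* if every real interval of length $n^{-\xi}|\Omega|$ contains at most $n^{1-\xi}\log^2n$ of its entries. A seed has either property if all its vectors do.

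**Definition 3 (Test).** An algorithm is a *$K$-test* for $q$ on a class of seeds if, given $q$:

- it accepts $q(x)$ for every seed $x$ in the class;
- for every $y\in\mathbb Z^m$, it accepts $y+\delta$ with probability at most $2^{-n/10}$ whenever the $\delta_i$ are independent integers that take no value with probability above $1/(2K)$.

**Theorem 1 (Constant locality).** *There is a constant $L=L(d,C,\varepsilon)$ with the following property. For all constants $k$ and $\xi>0$ there is a polynomial-time algorithm that, for every $\mathcal P$ and large $n$, is an $L^k$-test for $q$ on the $\xi$-wide seeds, with probability at least $1-2^{-n}$ over $q$.*

This gives the conclusion of Hypothesis 1 of [9] for random local maps of any constant degree on wide seeds.

**Corollary 2.** *For constant $k$ and $\xi>0$, the following holds with probability at least $1-2^{-n}$ over $q$. Let $\mathcal X$ be any seed distribution that is $\xi$-wide with probability $1-o(1)$. Let $\delta_i\sim\Delta_i$ be independent polynomially bounded integers that take no value with probability above $0.9$. Then a polynomial-time algorithm with sampling access to the $\Delta_i$ distinguishes $q(x)$ from $q(x)+\delta$, for $x\sim\mathcal X$, with bias $\Omega(1)$.*

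The ΔRG definition in [9] asks for security against circuits of size $2^\lambda$. With that much time we can reach logarithmic locality.

**Theorem 3 (Logarithmic locality).** *For every constant $0<\gamma<1$ there are constants $L,c>0$ and an algorithm running in time $2^{n^\gamma}$ with the following property. For $k\le c\log n$, every $\mathcal P$ and large $n$, it is an $L^k$-test for $q$ on the $n^c$-regular seeds, with probability at least $1-2^{-n}$ over $q$.*

**Corollary 4.** *Let $B=n^{\Theta(1)}$.*

1. *Let $\lambda=n^{\Theta(1)}$. Suppose a random local map is a $(\lambda,B)$-ΔRG, and its seed is $n^{o(1)}$-regular except with probability $1/\lambda$. Then $k=\Omega(\log n)$.*
2. *If Goldreich's generator is subexponentially secure (Assumption 12), then such a ΔRG exists with $k=O(\log n)$, for some constants $d,C,\varepsilon$ and some $\lambda=n^{\Theta(1)}$.*

**On the polynomials.** Apart from the bounds in Definition 1, nothing is assumed about $\mathcal P$, and the algorithms need not know it. Coefficients may be correlated and may differ by polynomial factors.

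**On the seed.** One choice of $q$ works for all admissible seeds, so the seed may depend on $q$ and have correlated entries. The usual independent distributions qualify, except with negligible probability (Section 3.2):

- Uniform entries from any interval, including $\{0,1\}$, are $O(1)$-regular.
- For $\xi<1/2$, uniform entries from at least $n^\xi$ values are $\xi$-wide. So are discrete Gaussians of standard deviation at least $n^\xi$.
- Wide seeds are $\mathrm{polylog}(n)$-regular.

We do not cover very heavy-tailed seeds or adversarially chosen tuples.

## 2 Our techniques

We do not try to find the seed. For Boolean seeds that would invert Goldreich's function. Instead we keep, for each seed entry, a constant-size *list* containing a good approximation to it. We never determine which member of the list is the good one.

Suppose the lists predict every output to within $\rho$, in the sense that one of the $L^k$ combinations is that close. Given an output $y$, we subtract a nearby prediction and square the remainder. Averaging over the outputs that contain a given entry $v$ estimates a number of the form $\|g(v)\|^2$, where $g$ is a polynomial curve in a Hilbert space. The sampling error is small relative to $\rho^2$, no matter how large $y$ is.

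A polynomial curve cannot travel along a sphere. So this one number confines $v$ to at most $2d$ intervals on which the output barely changes. Each round multiplies the list size by $2d$ and divides $\rho$ by a fixed power of $n$. After a constant number of rounds $\rho<1$, and the predictions are exact. This is the step that fails modulo $p$, since the curve $(\cos(2\pi v/p),\sin(2\pi v/p))$ does lie on a sphere.

The remaining difficulty is that the polynomial $\|g\|^2$ depends on the rest of the unknown seed. For Theorem 3 we estimate it from a small sample of seed entries, which we guess. For Theorem 1 we pass to subsets of the variables on which the predictions always cluster in the same pattern. There, a constant number of guessed coefficients serve all entries at once.

Several ingredients are borrowed. Guessing a statistic of the seed appears in the experiments of [9], exhaustive sampling is from [7], and fresh samples in each round are used as in [17]. Lemma 6(b) is a form of the outlier removal of Dunagan and Vempala [12]. Lemma 11 is an elementary relative of the homogeneous-subset theorems for semialgebraic relations [3,13].

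## 3 Preliminaries

Throughout, $n$ is large and $k\le\log n$. We identify $P$ with its coefficient vector, which has dimension at most $(k+1)^d$. We call a pair $e=(P,a)$ a *sample* and write $\mu$ for its law. Parameters such as $n^{-\alpha}$ may be replaced by close rational approximations.

Halfspaces may be open or closed. The points of $\mathbb Z^s\cap[-N,N]^s$ in a halfspace can be specified with $O(s^2\log(sN))$ bits. To see this, apply Cramer's rule to a basic solution of the linear program that separates them from the other points.

### 3.1 ΔRGs

We use the definition of [4] as stated in [9], in any degree. A distribution on pairs $(q,x)$ is a *$(\lambda,B)$-ΔRG* if, for every integer vector $\delta$ with all $|\delta_i|<B$, every circuit of size $2^\lambda$ distinguishes $(q,q(x))$ from $(q,q(x)+\delta)$ with advantage less than $1-2/\lambda$.

### 3.2 Regular seeds

**Lemma 5.** *Let $u$ have entries in $\Omega$.*

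*(a) If $0<\theta\le1$ and no interval of length $\theta|\Omega|$ contains more than a $1/(2d)$ fraction of the entries, then $u$ is $2(3/\theta)^d$-regular.*

*(b) If $u\in\Omega^n$ is $\xi$-wide and $W\subseteq[n]$ has density $\beta\ge n^{-\xi/2}$, then $u|_W$ is $O((\log^2n/\beta)^d)$-regular.*

*(c) If $u\in\Omega^n$ is $A$-regular and $W$ omits at most $n/(2A^2)$ indices, then $u|_W$ is $2A$-regular.*

*Proof.* (a) Let $p\neq0$ have degree at most $d$. At least half the entries $v$ are at distance at least $\theta|\Omega|/2$ from the real part of every root $z$. For such $v$ and any $v'\in\Omega$,
$$|v'-z|\le|v-z|+|\Omega|\le(3/\theta)|v-z|.$$
Hence $|p(v')|\le(3/\theta)^d|p(v)|$.

(b) Put $\theta=\beta/(4d\log^2n)\ge n^{-\xi}$. An interval of length $\theta|\Omega|$ contains at most $2\theta n\log^2n=|W|/(2d)$ entries. Apply (a).

(c) We have $\frac1n\sum_{i\in W}p(u[i])^2\ge(A^{-2}-\frac12A^{-2})\max_\Omega p^2$. ∎

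The examples of Section 1.2 follow. For independent entries and $\xi<1/2$, Hoeffding's inequality shows that the empirical and true masses of all intervals agree to within $n^{-\xi}$, except with negligible probability. This gives wideness; for a Gaussian, take $\Omega$ to extend $\log n$ standard deviations on each side. For uniform entries with $|\Omega|\ge16d$, use (a) with $\theta=1/(16d)$. For smaller $\Omega$, every value has constant frequency.

### 3.3 Trimming

Let $V\subseteq\mathbb Z^s\cap[-N,N]^s$, with $N\ge2$, and let $0<\theta\le1/(2s)$. A *$\theta$-cut* chooses a linear form $f$ that is not identically zero on $V$ and replaces $V$ by
$$\{u\in V:|f(u)|\le\theta\max\nolimits_V|f|\}.$$

**Lemma 6.** *(a) Every sequence of $\theta$-cuts has length $O\big(s+s^2\log(sN)/\log(1/(s\theta))\big)$.*

*(b) For any probability measure on $V$, some $O(s^2\log(sN))$ cuts leave a set $V'$ of measure at least $1/2$ on which*
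$$\max\nolimits_{V'}|f|\le A_0\,\mathbb E[f^2\mid V']^{1/2}$$
*for every linear $f$, where $A_0=O(s^2\log(sN))$. We call such a set* trimmed.

*Proof.* (a) Let $\operatorname{vol}(V)$ be the largest volume of a parallelepiped spanned by a basis of $\operatorname{span}V$ chosen from $V$. Gram determinants are integers, so $1\le\operatorname{vol}(V)\le(sN)^s$.

Suppose a cut leaves $V'$ with the same span. Express a maximizer of $|f|$ on $V$ in a maximum-volume basis of $V'$. Some coefficient has absolute value at least $1/(s\theta)$. Exchanging that basis vector for the maximizer shows that $\operatorname{vol}(V')\le s\theta\operatorname{vol}(V)$. The span can shrink at most $s$ times, and the bound follows.

(b) While some $f$ violates the inequality, cut along it with $\theta=1/(2s)$. By Chebyshev's inequality each cut removes at most a $4s^2/A_0^2$ fraction of the measure. Now apply (a). ∎

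For sets of coefficient vectors, $A_0=\mathrm{polylog}(n)$.

**Lemma 7.** *Let $V_0$ be trimmed for $\mathcal P$, and let each $x_i|_{W_i}$ be $A$-regular. Fix a position $j$. Let $\mathcal F_j$ be the space of functions on $V_0\times\prod_{i\ne j}\Omega_i$ that are linear in the first argument and of total degree at most $d$ in the others. Draw the first argument from $\mathcal P$ conditioned on $V_0$, and the others independently and uniformly from the entries of $x_i|_{W_i}$.*

*Then $\mathcal F_j$ has an orthonormal basis of at most $(k+1)^{2d}$ functions, each bounded by $A_0A^d$. In particular,*
$$\max|F|\le(k+1)^dA_0A^d\,\|F\|_2\qquad(F\in\mathcal F_j).$$

*Proof.* For each $i\neq j$, orthonormalize the powers $1,v,\dots,v^{\min(d,|\Omega_i|-1)}$. Regularity makes this possible and bounds each resulting polynomial by $A$ on $\Omega_i$. Take the products of total degree at most $d$. Each has at most $d$ nonconstant factors. Multiply them by an orthonormal basis of the linear forms on $V_0$, whose members are bounded by $A_0$. The last claim is Cauchy–Schwarz. ∎

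## 4 Refining Lists

This section gives the algorithm common to both theorems. It reads an advice string, and the test tries all such strings. Sections 5 and 6 show that short advice exists.

### 4.1 Polynomial curves and spheres

**Lemma 8.** *Let $g$ be a polynomial of degree at most $d$ with coefficients in a real Hilbert space. Let $I$ be a compact interval, $v_0\in I$ and $0<\zeta\le1$. Suppose that $\|g(v_0)\|\le R$ and*
$$\big|\|g(v)\|^2-\|g(v_0)\|^2\big|\le\zeta R^2\qquad(v\in I).$$
*Then $\|g(v)-g(v_0)\|=O_d(R\,\zeta^{2^{-d}})$ on $I$.*

*Proof.* If $I$ is a point there is nothing to prove. Otherwise rescale so that $I=[-1,1]$ and $R=1$, and write $g(v)=\sum_ig_iv^i$. Interpolation at fixed points gives $\|g_i\|=O_d(1)$. It also shows that every nonconstant coefficient of $\|g(v)\|^2$ is $O_d(\zeta)$.

The coefficient of $v^{2i}$ is $\|g_i\|^2+2\sum_{j>i}\langle g_j,g_{2i-j}\rangle$. So for $1\le i\le d$,
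$$\|g_i\|^2=O_d\Big(\zeta+\sum_{j>i}\|g_j\|\Big).$$
Downward induction gives $\|g_i\|=O_d(\zeta^{2^{-(d-i+1)}})$ for all $i\ge1$. ∎

### 4.2 One round

Fix a constant $0<\alpha\le\varepsilon/10$ and set
$$\eta=n^{-\alpha},\qquad\kappa=\alpha\,2^{-d}/4,\qquad\rho_t=n^{C(d+1)+1-\kappa t}.$$
Let $r$ be the least integer with $\rho_r<1$, and put $L=(2d)^r$ and $K=L^k$. Neither $r$ nor $L$ depends on $k$. We assume $K\le n^\kappa$. Split the samples into $r+1$ batches of size $M=\lfloor m/(r+1)\rfloor$.

**States.** A state has *pools* $V_0\subseteq\operatorname{supp}\mathcal P$ and $V_1,\dots,V_k\subseteq[n]$. Write $V=V_0\times\dots\times V_k$. The pools are *large* if $\mu(V)\ge n^{-\varepsilon/4}$ and $|V_j|\ge n^{1-\alpha/2}$ for all $j\ge1$.

After $t$ rounds, each $i\in V_j$ has a list of $(2d)^t$ values $c_j[i,\ell]\in\Omega_j$. For a sample $e=(P,a)\in V$ and a vector $l$ of list positions, the corresponding prediction is
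$$z(e,l)=P(c_1[a_1,l_1],\dots,c_k[a_k,l_k]).$$
Write $y(e)$ for the true output.

The state after $t$ rounds is *accurate* if there are sets $W_j\subseteq V_j$ with $|V_j\setminus W_j|\le t\eta^2n$, and labels $\sigma_j(i)$ for $i\in W_j$, such that
$$|y(e)-z(e,\sigma(e))|\le\rho_t\qquad\text{for all }e\in W:=V_0\times W_1\times\dots\times W_k.$$
Here $\sigma(e)=(\sigma_j(a_j))_j$. The algorithm knows neither $W$ nor $\sigma$.

The initial state has full pools and arbitrary one-element lists. It is accurate because $2(k+1)^dn^{C(d+1)}\le\rho_0$. Shrinking the pools preserves accuracy. For large pools,
$$\sum_{j\ge1}\frac{|V_j\setminus W_j|}{|V_j|}\le kr\eta^{3/2}\le\eta.\tag{1}$$

**Advice.** Consider round $t$. Put $\rho=\rho_{t-1}\ge1$ and $R=7K\rho$. *Valid advice* specifies three things.

First, it shrinks the pools to pools that are still large.

Second, it gives a *rounding rule*. For each $e\in V$, this is a map $\pi_e$ on vectors of list positions such that
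$$|z(e,l)-z(e,l')|\le2\rho\ \Rightarrow\ \pi_e(l)=\pi_e(l'),\qquad|z(e,l)-z(e,\pi_e(l))|\le6K\rho.\tag{2}$$

Third, it gives *calibration polynomials*. To define them, fix a position $j$. Write a sample as $e=(i,b)$, where $i=a_j$ and $b$ consists of $P$ and the other indices. Let $V_{-j}$ and $W_{-j}$ be the ranges of $b$ in $V$ and $W$, each with its conditional law. Let $P_b(v)$ be the value of $P$ with $v$ in position $j$ and the true seed entries elsewhere. For $b\in W_{-j}$, put
$$g_{i,\ell}(v)(b)=P_b(v)-z\big(e,\pi_e(\ell,\sigma(b))\big).$$
The subtracted term does not depend on $v$.

The advice gives polynomials $\Phi_{j,i,\ell}(v)$ of degree at most $2d$. For each $j$ there must be a probability measure $\nu$ on $W_{-j}$ with the following properties.

- **(C1)** For each $i\in W_j$, the means of $g_{i,\sigma_j(i)}(x_j[i])^2$ under $\nu$ and over $W_{-j}$ differ by at most $\eta R^2$.
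- **(C2)** Every $F\in\mathcal F_j$ satisfies $\max|F|\le n^\kappa\|F\|_{L^2(\nu)}$. In the norm, $F$ is evaluated at the polynomial and the true seed entries of $b$.
- **(C3)** $\big|\Phi_{j,i,\ell}(v)-\|g_{i,\ell}(v)\|^2_{L^2(\nu)}\big|\le\eta R^2$ for all $i,\ell$ and all real $v\in\operatorname{conv}\Omega_j$.

**Algorithm (One round of list refinement).**

**Given:** a state, the advice for this round, and a batch of samples $e$ with claimed outputs $w$.

**Operation:**

1. For each sample $e\in V$, look for $l$ with $|w-z(e,l)|\le\rho$. If there is one, set $\psi=(w-z(e,\pi_e(l)))^2$. Otherwise set $\psi=0$.
2. Let $S_j[i]$ be the average of $\psi$ over the samples in $V$ with $a_j=i$, or $0$ if there are none.
3. For each $j,i,\ell$, compute the connected components of
$$\{v\in\operatorname{conv}\Omega_j:\ |\Phi_{j,i,\ell}(v)-S_j[i]|\le6\eta R^2\}.$$
From each component that contains an integer, put one integer in the new list of $i$. Pad the list to length $(2d)^t$.

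By Rolle's theorem, $\Phi_{j,i,\ell}$ has a critical point between any two consecutive components. So there are at most $2d$ components, and the new lists fit. The components can be found in polynomial time by root isolation.

**Lemma 9.** *Fix a seed, an accurate state and valid advice. On a fresh batch with its true outputs, the new state is accurate except with probability $\exp(-\Omega(n^{1+\varepsilon/10}))$.*

*Proof.* By (2), $\psi$ does not depend on the choice of $l$, and $0\le\psi\le R^2$. For $e=(i,b)\in W$ we may take $l=\sigma(e)$, so
$$\psi=g_{i,\sigma_j(i)}(x_j[i])(b)^2.\tag{3}$$

*Sampling error.* Fix $j$. For each $i\in V_j$, the expected number of samples in $V$ with $a_j=i$ is $D=M\mu(V)/|V_j|\ge n^{\varepsilon/2}$. Call $i$ *deviant* if the number of these samples, or the sum of $\psi/R^2$ over them, differs from its expectation by more than $\eta D$.

If more than $\eta^2n$ indices are deviant, then $u=\lceil\eta^2n/4\rceil$ of them deviate in the same quantity and the same direction. For a fixed set of $u$ indices, the total of that quantity is a sum of $M$ independent $[0,1]$-valued variables, with expectation at most $uD$. By Bernstein's inequality it deviates by $\eta uD$ with probability at most
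$$2\exp(-\eta^2uD/3)\le2\exp(-n^{1+\varepsilon/10}/12).$$
Take a union bound over the at most $4k2^n$ choices. Outside the stated failure probability, each position has at most $\eta^2n$ deviant indices.

*The true value survives.* Let $i\in W_j$ be nondeviant. Write $v_0=x_j[i]$, $\ell=\sigma_j(i)$ and $g=g_{i,\ell}$. Then $S_j[i]$ is within $3\eta R^2$ of the mean of $\psi$ over $b\in V_{-j}$. By (1), that mean is within $\eta R^2$ of the mean over $W_{-j}$. Now (3), (C1) and (C3) give
$$|\Phi_{j,i,\ell}(v_0)-S_j[i]|\le6\eta R^2.$$
So $v_0$ lies in one of the components $I$ of Step 3. Let $v_1$ be the integer chosen from $I$, and give $i$ the label of $v_1$.

*The error shrinks.* By (C3), $\|g(v)\|^2_{L^2(\nu)}$ varies by at most $14\eta R^2$ on $I$. By (3), $\|g(v_0)\|_{L^2(\nu)}\le R$. Since $\eta^{2^{-d}}=n^{-4\kappa}$, Lemma 8 gives
$$\|g(v_1)-g(v_0)\|_{L^2(\nu)}=O(Rn^{-4\kappa}).$$
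The difference $g(v_1)-g(v_0)$ is the function $P(v_1,\cdot)-P(v_0,\cdot)$, which belongs to $\mathcal F_j$. By (C2) and $K\le n^\kappa$, it is $O(n^{-2\kappa}\rho)$ for every $P\in V_0$ and all values of the other variables in their ranges $\Omega_i$.

Remove the deviant indices from each $W_j$. For a sample in the new $W$, replace its $k$ true entries by their new labelled values one at a time. The output changes by at most $O(kn^{-2\kappa}\rho)\le\rho_t$. ∎

### 4.3 From refinement to a test

For each advice string, the test runs $r$ rounds on the first $r$ batches. The string *passes* if at least $n$ samples of the last batch lie in $V$, and at least three quarters of these have a claimed output equal to some $z(e,l)$. The test accepts if some string passes.

**Proposition 10.** *Suppose that, for every seed in a class, valid advice can be chosen in each round as long as the state is accurate. Suppose also that the advice has total length at most $N=o(n)$ and can be decoded in polynomial time. Then the test runs in time $2^N\mathrm{poly}(n)$, and it is a $K$-test on that class with probability at least $1-2^{-n}$ over $q$.*

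*Proof.* *Completeness.* Fix a seed. Choose the advice for each round as a function of the seed and the earlier batches only, so that the next batch is independent of it. By Lemma 9 the final state is accurate, except with probability $\exp(-\Omega(n^{1+\varepsilon/10}))$.

Outputs and predictions are integers, and $\rho_r<1$. So $y(e)=z(e,\sigma(e))$ for every $e\in W$. We have $M\mu(V)\ge n^{1+\varepsilon/2}$, and $\mu(W)\ge(1-\eta)\mu(V)$ by (1). By Chernoff's bound the string passes, with the same order of failure probability. There are only $\exp(O(n\log^2n))$ seeds, so a union bound covers them all.

*Soundness.* Fix $q$, $y$, the perturbations in the first $r$ batches, and an advice string. These determine the pools and the lists. Each sample of the last batch that lies in $V$ has at most $K$ predictions. So its perturbed output hits one with probability at most $1/2$, independently of the others. By Hoeffding's inequality the string passes with probability at most $e^{-n/8}$. Take a union bound over the $2^N$ strings. ∎

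## 5 Logarithmic Locality

*Proof of Theorem 3.* Take $\alpha=\min(\varepsilon/10,\gamma/4)$ and $c=\min(\kappa/\log L,\ \kappa/(2d))$. Then $K\le n^\kappa$. We construct valid advice for an $n^c$-regular seed.

*Pools.* Use Lemma 6(b) once to obtain a trimmed $V_0$ of measure at least $1/2$. Its halfspaces take $\mathrm{polylog}(n)$ bits. Keep $V_j=[n]$ for $j\ge1$. These pools are large.

*Rounding.* For each sample $e$, join $l$ and $l'$ when $|z(e,l)-z(e,l')|\le2\rho$. Let $\pi_e(l)$ be the first element of the connected component of $l$. This satisfies (2) and needs no advice.

*Calibration.* For each $j$, let $\nu$ be the empirical measure of $T=\lceil\eta^{-3}\rceil$ independent draws from $W_{-j}$. By (3) and Hoeffding's inequality, (C1) fails with probability at most $2n\exp(-2\eta^2T)=o(1)$.

By Lemma 5(c), each $x_i|_{W_i}$ is $2n^c$-regular. So the basis of Lemma 7 has $s=\mathrm{polylog}(n)$ members, each bounded by $H=n^{\kappa/2+o(1)}$. An entry of its Gram matrix under $\nu$ differs from that of the identity by more than $1/(2s)$ with probability at most $2\exp(-T/(8s^2H^4))=o(s^{-2})$. If no entry does, then
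$$\max|F|\le\sqrt s\,H\,\|F\|_2\le\sqrt{2s}\,H\,\|F\|_{L^2(\nu)}\qquad(F\in\mathcal F_j).$$
This gives (C2). Hence some choice of the $T$ draws satisfies both conditions.

The advice lists these draws, together with their true seed entries and their labels. From this data the algorithm computes $\|g_{i,\ell}(v)\|^2_{L^2(\nu)}$ exactly, for all $i$ and $\ell$. So (C3) holds.

The advice has total length $n^{3\alpha+o(1)}=o(n^\gamma)$. Apply Proposition 10. ∎

## 6 Constant Locality

For polynomial time we need advice of length $O(\log n)$. We obtain it by making the rounding rule the same for all samples.

### 6.1 Making a multilinear form nearly constant

**Lemma 11.** *Fix integers $h,s$ and a constant $\tau>0$. Let $\mu_1,\dots,\mu_h$ be probability measures on polynomially bounded points of $\mathbb Z^s$, and let $G$ be an $h$-linear form. For large $n$ there are sets $U_j\subseteq\operatorname{supp}\mu_j$, each cut out by $O(1)$ halfspaces, such that $\mu_j(U_j)\ge n^{-\tau}$ and*
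$$\max_{U_1\times\dots\times U_h}|G|\le3\min_{U_1\times\dots\times U_h}|G|.$$

*Proof.* Let $\theta=n^{-\tau/(2h^2s)}$. In each support, keep making $\theta$-cuts that retain at least half the current measure, until there is none. By Lemma 6(a) this takes $O(1)$ cuts, so the remaining sets have constant measure. Condition on them. Now every linear form that is not identically zero on one of these sets exceeds $\theta$ times its maximum, in absolute value, on more than half of that set.

Let $S$ be the maximum of $|G|$ on the product. If $S=0$ we are done. Otherwise, start at a maximizer and resample its coordinates one at a time. Each step keeps a factor $\theta$ with conditional probability at least $1/2$. So $|G|\ge\theta^hS$ on a set $E$ of measure at least $2^{-h}$.

Choose a maximum-volume basis from each set. By Cramer's rule, all points of that set have coordinates in $[-1,1]$. The coefficients of $G$ in these bases are values of $G$ on the product, so they are at most $S$ in absolute value.

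Divide each coordinate into intervals of length $\theta^h/(2hs^h)$. On each product cell, $G$ varies by at most $\theta^hS/2$. There are $O(\theta^{-h^2s})$ product cells, so one of them meets $E$ in measure $\Omega(n^{-\tau/2})$. Its sides are the required sets. Indeed, if $g\ge\theta^hS$ is a value of $|G|$ on this cell, then all its values there lie in $[g/2,3g/2]$. ∎

### 6.2 The polynomial-time test

*Proof of Theorem 1.* Take $\alpha=\varepsilon/10$, so that $L$ depends only on $d,C,\varepsilon$. Since $k$ is constant, so is $K$. Put
$$\tau_0=\min\Big(\frac\alpha2,\ \frac{\varepsilon}{4(k+1)},\ \frac\xi4,\ \frac{\kappa}{2d^2}\Big),\qquad\tau=\frac{\tau_0}{2rK^2}.$$
We construct valid advice for a $\xi$-wide seed.

*Pools.* Represent $i\in V_j$ by the vector of powers $c_j[i,\ell]^p$, over all $\ell$ and $0\le p\le d$. Represent $P\in V_0$ by its coefficients. Pad with zeros to a common constant dimension. Each difference $z(e,l)-z(e,l')$ is then a $(k+1)$-linear form in these vectors.

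At the start of a round, apply Lemma 11 to each of these forms in turn, shrinking the pools each time. Then trim $V_0$ by Lemma 6(b). The conclusion of Lemma 11 survives further shrinking.

Over all rounds, each pool keeps measure at least $2^{-r}n^{-\tau rK^2}\ge n^{-\tau_0}$. So the pools are large. They are described by $O(1)$ halfspaces in constant dimension, which take $O(\log n)$ bits.

*Rounding.* Join $l$ and $l'$ when $|z(e,l)-z(e,l')|\le6\rho$ for every $e\in V$. Let $\pi(l)$ be the first element of the component of $l$. If a difference is at most $2\rho$ at one sample, then it is at most $6\rho$ at all of them, by Lemma 11. So $\pi_e=\pi$ satisfies (2). This rule takes $O(1)$ bits.

*Calibration.* Let $\nu$ be the law on $W_{-j}$ itself, so that (C1) is trivial. Each $W_i$ has density at least $n^{-\tau_0}-r\eta^2\ge n^{-\tau_0}/2$. By Lemma 5(b), $x_i|_{W_i}$ is $n^{d\tau_0+o(1)}$-regular. Lemma 7 now gives (C2), since $d^2\tau_0\le\kappa/2$.

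Because $\pi$ does not depend on the sample, $g_{i,\ell}(v)(b)$ depends on $i$ only through the list of $i$, and it does so polynomially. Therefore
$$\|g_{i,\ell}(v)\|^2_{L^2(\nu)}=\Psi_{j,\ell}\big(v,\,c_j[i,1],\,c_j[i,2],\dots\big)$$
for a polynomial $\Psi_{j,\ell}$ that is the same for all $i$. It has degree at most $2d$, at most $L+1$ variables, and coefficients of size $n^{O(1)}$.

The advice gives these coefficients to a sufficiently small inverse-polynomial precision. Since $R\ge1$, this achieves (C3) with $O(\log n)$ bits.

The total advice has length $O(\log n)$. Apply Proposition 10. ∎

## 7 Consequences for ΔRGs

*Proof of Corollary 2.* We use the Kolmogorov–Rogozin inequality [22] in the following form. If $T$ independent integer variables each take no value with probability above $0.9$, then their sum takes no value with probability above $O(T^{-1/2})$. Choose a constant $T$ that makes this bound at most $1/(2K)$.

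Let $p_t$ be the probability that the test of Theorem 1 accepts $q(x)$ plus $t$ independent copies of the perturbation. Then $p_0=1-o(1)$ and $p_T=o(1)$. The distinguisher picks $t$ uniformly from $\{0,\dots,T-1\}$, adds $t$ fresh copies to its input, and runs the test. Its bias is $(p_0-p_T)/T=\Omega(1)$. ∎

**Assumption 12 (Goldreich's generator [14]).** There are constants $k_0$, $\varepsilon,\beta>0$ and a predicate $Q:\{0,1\}^{k_0}\to\{0,1\}$ with the following property. Apply $Q$ to $\lceil n^{1+\varepsilon}\rceil$ uniformly random tuples of $k_0$ independent uniform $n$-bit strings. Then no circuit of size $2^{n^\beta}$, given the tuples, distinguishes the outputs from uniform bits with advantage above $1/\log^2n$.

*Proof of Corollary 4.* For the first part, choose a constant $0<\gamma<1$ with $n^\gamma\le\sqrt\lambda$, and take $L,c$ from Theorem 3. Suppose that $k\le c\log n$ and $2L^k\le B$.

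The test is computed by a circuit of size at most $2^\lambda$. It accepts $q(x)$ with probability at least $1-1/\lambda-2^{-n}$. For $\delta$ uniform in $\{0,\dots,B-1\}^m$, it accepts $q(x)+\delta$ with probability at most $2^{-n/10}$. By averaging, the same holds for some fixed $\delta$. The advantage exceeds $1-2/\lambda$, a contradiction. Hence
$$k>\min\big(c\log n,\ \log(B/2)/\log L\big)=\Omega(\log n).$$

The second part is the standard packing of bits into integers. Let $h=\lceil\log(100Bm)\rceil$, and regard $Q$ as a multilinear integer polynomial. Take $P=\sum_{i<h}2^iQ_i$, where the $Q_i$ are copies of $Q$ on disjoint variables. The locality is $hk_0=O(\log n)$, the degree is at most $k_0$, and the coefficients are polynomially bounded. Use independent uniform bits as the seed. They are $2$-regular except with negligible probability.

Take $\lambda=n^\beta/2$. By a hybrid argument over the $h$ copies, circuits of size $2^\lambda$ distinguish the outputs from uniform elements of $\{0,\dots,2^h-1\}$ with advantage $o(1)$. The same holds after shifting both by $\delta$. That shift moves the uniform distribution by at most $mB/2^h\le0.01$ in statistical distance. So the total advantage is at most $0.01+o(1)$. ∎

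If Assumption 12 holds for the degree-three predicate of Lombardi and Vaikuntanathan [20], this matching construction is cubic.

**On the cubic candidate.** The candidate of [9] has locality $3B^2\lambda$, and its signs are tied to its indices through a planted assignment. Our theorems do not apply to it at those parameters. They do show that, within Definition 1 and for regular seeds, using many variables per output is unavoidable. To hide polynomially large perturbations against subexponential adversaries, each output must read $\Omega(\log n)$ variables, and widening the seed within polynomial bounds does not change this.
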